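# On the Price of a Wrong Prior in Linear Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Thompson Sampling (LinTS) has Bayesian regret $\widetilde O(d\sqrt T)$ when its Gaussian prior $Q$ is correct. Hamidi and Bayati gave two misspecified examples in which it has linear regret without posterior inflation. We determine what happens for a general true prior $P$. With the best inflation schedule, the Bayesian regret against the worst action sets is
$$\widetilde\Theta\Big(d\sqrt{T\,\big(1+\mathrm{KL}(P\|Q)\big)}\Big)$$
for every sufficiently regular $P$. An analogous two-sided bound covers irregular priors, including point masses. The upper bound is attained by dividing the posterior covariance by a uniform random number. The lower bound holds for each prior separately, once one correctly specified coordinate is appended. We also prove a lower bound that applies to all data-driven inflation rules and to a fixed action set. Without inflation the price is exponential: for product priors, the regret can stay nearly linear until time $e^{(1+o(1))\mathrm{KL}(P\|Q)}$, and no longer.

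## 1. Introduction

Thompson sampling (Thompson 1933) is a standard tool for running online experiments at a low opportunity cost. Its user supplies a prior, which is typically chosen for convenience or fitted to earlier experiments. The prior is therefore never exactly right, and one would like to know how much this matters.

For linear bandits in dimension $d$ with horizon $T$, the theory describes two extremes. If the prior is correct, LinTS has Bayesian regret $\widetilde O(d\sqrt T)$ (Russo and Van Roy 2014). If the parameter is an arbitrary bounded vector, the known guarantee is $\widetilde O(d^{3/2}\sqrt T)$, and it requires inflating the posterior variance by a factor of about $d$ (Agrawal and Goyal 2013, Abeille and Lazaric 2017).

Hamidi and Bayati (2020) showed that the first guarantee is fragile. Under a wrong variance or a shifted mean, uninflated LinTS can incur linear regret for $e^{\Omega(d)}$ rounds. They also proposed a data-driven inflation rule, TS-AI, which helps under additional conditions. Their work raises three questions. Which wrong priors are harmful? How much inflation does a given wrong prior require? What regret remains after the best inflation?

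Our *main contribution* is to show that the Kullback–Leibler divergence of the true prior $P$ from the assumed prior $Q$ answers all three. Write $K=1+\mathrm{KL}(P\|Q)$. Informally:

1. **Without inflation, the price is exponential in $K$.** Any event that is likely under $P$ and has probability $\alpha$ under $Q$ can be turned into a trap that lasts about $1/\alpha$ rounds (Theorem 1). This holds for exact Thompson sampling with any prior, Gaussian or not.
2. **With the best inflation, the price is $\sqrt K$.** A random inflation of scale $\iota$ gives regret $\widetilde O((\iota+K/\iota)\,d\sqrt T)$ (Theorem 2). For each $P$, no inflation schedule beats $d\sqrt{KT}$, and none improves the trade-off between the regrets under $P$ and under $Q$ (Theorems 3 and 4).
3. **Data-driven inflation does not remove the price.** Unless the divergence is carried by a rare event, the same lower bound holds for every inflation rule, even on a fixed action set (Theorems 3 and 5).

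The lower bounds hold for each prior separately, so no kind of misspecification is benign. For example, a Gaussian prior that is too wide by a constant factor is as costly as one that is too narrow, and both force the frequentist rate $d^{3/2}\sqrt T$. These bounds concern Thompson sampling with scalar inflation. They do not apply to optimistic policies such as OFUL (Abbasi-Yadkori et al. 2011).

### 1.1. Other related literature

Russo and Van Roy (2014) note that a wrong prior multiplies the Bayesian regret by at most $\|dP/dQ\|_\infty$. Liu and Li (2016) obtain the tight rate $\sqrt{T/p}$ for two arms and two models, where $p$ is the prior mass of the true model. Simchowitz et al. (2021) bound the loss by a multiple of $T^2\,\mathrm{TV}(P,Q)$ and show that this is tight for a worst-case pair of priors. Kveton et al. (2021), Bastani et al. (2022) and Peleg et al. (2022) treat nearly correct Gaussian priors in meta-learning. To our knowledge, neither a bound for LinTS that is polynomial in the divergence of a general prior nor a lower bound for each given prior was known.

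On the frequentist side, Jaiswal et al. (2026) prove an $\Omega(d^{3/2}\sqrt T)$ lower bound for a sampler whose variance is inflated by order $d$. The rate $\widetilde O(d\sqrt T)$ can be recovered under curvature of the action set (Abeille et al. 2025) or by changing the algorithm (Zhang 2022, Luo and Bayati 2025, Gopalan 2026).

Several of our tools have precedents. The upper bound uses convexity of the optimal value, following Abeille and Lazaric (2017). Kim and Tewari (2019) study non-Gaussian perturbations for finitely many arms, and Lattimore (2015) proves regret trade-offs of product form in that setting. Lattimore (2023) uses adaptive designs to move estimation error into one coordinate. The link between divergence and estimation bias is due to Föllmer (1985) and Verdú (2010). Hiding a long vector behind a ball is familiar from oracle lower bounds in convex geometry (Bárány and Füredi 1987).

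### 1.2. Organization

Section 2 gives the model. Section 3 treats the uninflated algorithm, Section 4 introduces random inflation, and Section 5 proves its optimality. Section 6 works out examples and Section 7 concludes. All proofs are in the appendices.

## 2. Setting and Notation

The letters $c,C$ denote positive absolute constants. We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin, $S^h$ for the closed $h$-neighborhood of $S$, and $\|a\|_\Sigma^2=a^\top\Sigma a$. Throughout,
$$\ell=\log(eT),\qquad U=T^{1/100}.$$
A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\ell$.

The parameter is $\Theta^\star=(\theta,\zeta)\in\mathbb R^d\times\mathbb R^{D-d}$. The block $\theta$ has law $P$, while the algorithm assumes that it has law $Q$. The block $\zeta$ is independent of $\theta$ and is correctly specified. Except in Theorem 1(a), both $Q$ and the law of $\zeta$ are standard Gaussian. Lower bounds need some such extra coordinate, because $\Theta^\star=0$ gives every policy zero regret.

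In round $t\le T$, an *environment* chooses a nonempty compact set $\mathcal A_t\subseteq B_1$ as a function of past actions and rewards. It may know $P$, but it does not see $\Theta^\star$. The policy plays $A_t\in\mathcal A_t$ and observes $Y_t=\langle A_t,\Theta^\star\rangle+\varepsilon_t$, with independent $\varepsilon_t\sim N(0,1)$. Let $\mathcal F_t$ be the history up to and including $\mathcal A_t$. The regret is
$$\mathbb E\sum_{t\le T}\Big(\max_{a\in\mathcal A_t}\langle a,\Theta^\star\rangle-\langle A_t,\Theta^\star\rangle\Big).$$
For a given policy, $\operatorname{Regret}^\star(P)$ denotes its supremum over environments.

> **Algorithm 1 (LinTS).** In round $t$:
> 1. Set $V_t=I+\sum_{j<t}A_jA_j^\top$, $\ \Sigma_t=V_t^{-1}$, and $\widehat\Theta_t=\Sigma_t\sum_{j<t}A_jY_j$.
> 2. Choose an inflation $\iota_t>0$.
> 3. Draw a fresh $\eta_t\sim N(0,I_D)$ and set $\widetilde\Theta_t=\widehat\Theta_t+\iota_t\Sigma_t^{1/2}\eta_t$.
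> 4. Play $A_t\in\arg\max_{a\in\mathcal A_t}\langle a,\widetilde\Theta_t\rangle$.

An *inflation rule* chooses $\iota_t$ from $\mathcal F_t$ and private randomness. TS-AI is an example. A *schedule* is a rule whose sequence $(\iota_t)$ is deterministic or is drawn independently of everything else. Both may depend on $P$ and $T$. We call $\langle a,\widetilde\Theta_t\rangle$ the *sampled value* of an action $a$, and $\langle a,\Theta^\star\rangle$ its *true value*.

The divergence can be infinite for reasons that $T$ observations cannot detect. We therefore also use a version at resolution $h$:
$$\mathsf K_h(P)=\sup_S\ P(S)\log\frac{e}{Q(S^h)},$$
where $S$ ranges over nonempty compact subsets of $B_U$. By data processing, $\mathsf K_h(P)\le 2+\mathrm{KL}(P\|Q)$. Section 6 gives converses.

## 3. Every wrong prior can be exploited

This section concerns Thompson sampling without inflation, with $D=d+1$.

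### 3.1. Intuition

Suppose that $\zeta$ is a fair sign, and force the policy to measure $\theta_i+w\zeta$. Consider two worlds. In the first, $\theta\sim P$ and $\zeta=1$. In the second, $\theta\sim Q$ and $\zeta=-1$. After any history, the environment can choose $w$ so that the next reward has the same mean in both worlds. If the measurements are weak, the two worlds then generate almost the same data.

The algorithm has never considered the first world. When that world is the true one, the algorithm concludes that $\zeta=-1$, since the only other explanation is that $\theta$ is very atypical for $Q$. Evidence against the prior on $\theta$ has become evidence against the true value of $\zeta$.

We then offer an uninformative zero action and an action that pays in proportion to $\zeta$. This last step follows Hamidi and Bayati (2020), with the gap tuned as in Liu and Li (2016).

### 3.2. The failure time

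**Theorem 1.** *Let $P,Q$ be distributions on $\mathbb R^d$. Let $R\ge1$, $0<h\le1$, $Q(B_R)\ge1/2$ and $T\ge C(dR/h)^4\ell^2$. Let $S\subseteq B_R$ be compact.*

*(a) If $\zeta$ is a fair sign, there is an environment with at most two actions per round in which exact Thompson sampling has regret at least*
$$c\,P(S)\min\Big\{T,\ \sqrt{T/Q(S^h)}\Big\}.$$

*(b) If $Q$ and $\zeta$ are standard Gaussian, the same holds for LinTS with $\iota_t=1$, with an additional factor $(h/(dR\ell))^3$.*

A change of measure gives a companion upper bound.

**Proposition 1.** *Suppose that $L=dP/dQ$ exists. For every $M>0$, LinTS with $\iota_t=1$ satisfies*
$$\operatorname{Regret}^\star(P)\le CD\ell\sqrt{MT}+2T\sqrt{\mathbb E\|\Theta^\star\|^2\;P(L>M)}.$$

Together they identify the exponent of the failure time.

**Corollary 1.** *Let $P=p^{\otimes d}$, where $p$ has finite Rényi divergence of some order greater than one from $N(0,1)$. Let $\kappa=\mathrm{KL}(p\|N(0,1))$, fix $\gamma>0$, and let $T=\lceil e^{\gamma d}\rceil$ with $d\to\infty$. For LinTS with $\iota_t=1$,*
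$$\operatorname{Regret}^\star(P)=T^{1-o(1)}\ \text{ if }\gamma<\kappa,\qquad \operatorname{Regret}^\star(P)\le T^{1-\Omega(1)}\ \text{ if }\gamma>\kappa .$$

## 4. Thompson Sampling with Random Inflation

Consider the standardized error $\Sigma_t^{-1/2}(\Theta^\star-\widehat\Theta_t)$. Frequentist analyses inflate enough to compensate for its whole length, which is about $\sqrt D$. Most of this length is harmless, since the error is a standard Gaussian vector when the prior is correct. Only its distance $\beta$ from a suitable set of typical Gaussian vectors needs compensation. Gaussian isoperimetry shows that $\mathbb E\beta^2$ is at most of the order of the divergence, up to an additive logarithm.

This controls only a second moment, so $\beta$ may occasionally be large. We therefore use every inflation level $\lambda$, with a frequency of order $\lambda^{-2}$. Fix $\iota\ge1$, draw independent $u_t\sim\mathrm{Unif}[0,1]$, and set
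$$\iota_t^2=\frac{\iota^2}{\max\{u_t,1/T\}}.\tag{1}$$
The algorithm still solves one linear optimization problem per round.

**Theorem 2.** *For every $P$ and every $D\ge d$, LinTS with schedule (1) satisfies*
$$\operatorname{Regret}^\star(P)\le C\,\ell^{3/2}\Big(\iota+\frac K\iota\Big)D\sqrt T$$
*with $K=1+\mathrm{KL}(P\|Q)$. If $P(B_U)=1$ and $D\le T$, the same holds with $K=\mathsf K_{1/\sqrt T}(P)$.*

The choice $\iota=\sqrt K$ gives $\widetilde O(D\sqrt{KT})$. The choice $\iota=1$ needs no knowledge of $P$. It retains the rate $\widetilde O(D\sqrt T)$ under a correct prior and loses a factor $K$ under a wrong one.

## 5. No inflation schedule does better

In this section and the next we assume, for a large absolute constant $C_0$, that
$$C_0\,\ell\le d\le U.\tag{2}$$
The first inequality is the regime $d=\Omega(\log T)$ of Hamidi and Bayati. The second asks for a polynomially long horizon. We have not optimized its exponent.

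### 5.1. Intuition

Measure every coordinate of $\theta$ repeatedly. The evidence against $Q$ accumulates at a rate given by the squared bias of the algorithm's estimate. There are only logarithmically many scales of precision, so at one of them the bias is about $\sqrt K$ posterior standard deviations.

We offer an action in the direction of this bias, and call it the *prize*. A large inflation would normally discover it. To prevent this, we also offer a sphere of *decoys*, which are shorter than the prize by a factor of about $\sqrt d$. A Gaussian perturbation favors the best decoy over the prize whatever its scale. Decoys of standardized length $\sqrt{d/T}$ remain uncertain for $T$ rounds, so the loss per round is about $\sqrt K\cdot\sqrt d\cdot\sqrt{d/T}$.

### 5.2. Changing action sets

**Theorem 3.** *Assume (2) and let $D=d+1$. Let $P$ be any prior.*

*(a) For every nonempty compact $S\subseteq B_U$, there is an environment in which LinTS with every inflation rule has regret at least*
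$$c\,\ell^{-2}\,P(S)\sqrt{\log\frac{e}{Q(S^{1/U})}}\;\;d\sqrt T.\tag{3}$$

*(b) For every schedule and every prior $P_0$ with $P_0(B_U)\ge1/2$,*
$$\operatorname{Regret}^\star(P)\cdot\operatorname{Regret}^\star(P_0)\ge c\,\ell^{-4}\,\mathsf K_{1/U}(P)\,d^2T.$$

With $P_0=Q$, part (b) matches the trade-off that Theorem 2 achieves for $1\le\iota\le\sqrt K$. With $P_0=P$, it combines with Theorem 2 to give our main result.

**Theorem 4 (The price of a wrong prior).** *Assume (2) and let $D=d+1$. For every prior $P$ on $B_U$,*
$$c\,\ell^{-2}\,d\sqrt{T\,\mathsf K_{1/U}(P)}\ \le\ \inf_{\rm schedules}\operatorname{Regret}^\star(P)\ \le\ C\,\ell^{3/2}\,d\sqrt{T\,\mathsf K_{1/\sqrt T}(P)}.$$

### 5.3. Fixed action sets

The environment of Theorem 3 watches the rewards in order to locate the prize. This can be avoided when more coordinates are correctly specified. We let $d$ of them play the role of the measurement noise. Each action then contains a *report* of the noisy parameter, scored as in the spherical scoring rule, and each report comes with its own prizes. The optimal action reports correctly, so the environment need not observe anything.

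**Theorem 5.** *Assume (2) and let $D=3d$. For every $P$ and every nonempty compact $S\subseteq B_U$, there is a single action set, offered in all rounds, on which LinTS with every inflation rule has regret at least (3).*

## 6. The Price in Concrete Examples

**Proposition 2.** *Assume (2).*

*(a) If $P(B_U)=1$ and $\log(dP/dQ)$ is $U$-Lipschitz on $B_U$, then $1+\mathrm{KL}(P\|Q)\le C\ell\,\mathsf K_{1/U}(P)$.*

*(b) Let $P=N(\mu,\Gamma)$ with $\frac14I\preceq\Gamma\preceq4I$ and $\|\mu\|\le U/2$. Put $F=1+\|\mu\|^2+\|\Gamma-I\|_F^2$. Then $\mathrm{KL}(P\|Q)\le CF$, and some compact $S\subseteq B_U$ has $P(S)\ge1/2$ and $\log(e/Q(S^{1/U}))\ge cF$.*

*(c) If $P$ is the point mass at $\theta\in B_U$, then $\mathsf K_{1/U}(P)$ and $\mathsf K_{1/\sqrt T}(P)$ are both of order $\|\theta\|^2+d\ell$.*

**Smooth priors.** In case (a), Theorems 2 and 3 give the rate $\widetilde\Theta\big(d\sqrt{T(1+\mathrm{KL}(P\|Q))}\big)$ stated in the abstract.

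**Gaussian priors.** In case (b), the best regret over all inflation rules is
$$\widetilde\Theta\big((1+\|\mu\|+\|\Gamma-I\|_F)\,d\sqrt T\big).$$
A fitted covariance must therefore be accurate in Frobenius norm. Constant accuracy in operator norm is not enough.

**A wrong noise variance.** Let $\Theta^\star\sim N(0,\sigma^2I)$ and let the noise variance be $\tau^2$, as in Example 1 of Hamidi and Bayati, with $\sigma^2,\tau^2\in[1/2,2]$. Dividing the rewards by $\tau$ rescales the inflation and gives case (b) with $\Gamma=(\sigma^2/\tau^2)I$. The last coordinate is now also misspecified. This is harmless, because the proof of Theorem 3 uses only that $\zeta$ is independent of $\theta$ and lies in $[1,2]$ with constant probability. The best regret is
$$\widetilde\Theta\big((1+|\sigma-\tau|\sqrt d)\,d\sqrt T\big).$$

**Frequentist regret.** In case (c) with $\|\theta\|\le\sqrt d$, the best regret over all rules is $\widetilde\Theta(d^{3/2}\sqrt T)$. For any schedule, the product of this regret and the correctly specified Bayesian regret is $\widetilde\Omega(d^3T)$. Schedule (1) attains this trade-off for $1\le\iota\le\sqrt d$.

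## 7. Conclusion and Discussion

The harm that a wrong prior does to LinTS is determined by how improbable it makes the truth. Without inflation the harm is exponential in the divergence. The best inflation reduces it to the square root of the divergence.

Some questions remain. The two sides of Theorem 4 use different polynomial resolutions, so they can differ for priors with structure between those scales. For priors whose divergence comes from a rare event, we determine the best schedule but not the best data-driven rule. Finally, we have not treated non-Gaussian noise.

---

In the appendices we use three standard facts. Since the regret in each round is nonnegative,
$$\text{regret under }P\ \ge\ P(S)\cdot\big(\text{regret under }P(\cdot\mid S)\big).\tag{4}$$
The elliptical potential lemma (Abbasi-Yadkori et al. 2011, Lemma 11) gives, on every path,
$$\textstyle\sum_{t\le T}\|A_t\|_{\Sigma_t}^2\le2D\ell.\tag{5}$$
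Finally, $\mathbb P(\|g\|>\sqrt d+x)\le e^{-x^2/2}$ for $g\sim N(0,I_d)$.

## Appendix A. Proofs of Section 3

The following lemma is proved in Appendix D.

**Lemma 1.** *Let $X,X'$ be centered and bounded in absolute value by $a\le1$, and let $g\sim N(0,1)$ be independent of them. Then the laws of $X+g$ and $X'+g$ have divergence at most $7a^4$.*

**Proof of Theorem 1.** Assume $P(S)>0$. Put $P'=P(\cdot\mid S)$, $Q'=Q(\cdot\mid B_R)$ and $\alpha=\max\{Q(S^h),1/T\}$. By (4), it suffices to prove a bound of order $\sqrt{T/\alpha}$ under $P'$, with the extra factor in (b). Let $\zeta_-=-1$. Let $\zeta_+=1$ in (a) and $\zeta_+=0$ in (b).

*Step 1: matching the two worlds.* Put
$$n=4(\sqrt d+\sqrt{2\ell})^2/h^2,\qquad N=d\lfloor T/(2d)\rfloor,\qquad \delta^2=dn/N.$$
Let $i_t$ cycle through $1,\dots,d$. Let $m_t^+$ and $m_t^-$ be the posterior means of $\theta_{i_t}$ in the models $(\theta\sim P',\zeta=\zeta_+)$ and $(\theta\sim Q',\zeta=\zeta_-)$. In round $t\le N$, offer only the action
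$$\delta\,(e_{i_t},w_t),\qquad w_t=\frac{m_t^--m_t^+}{\zeta_+-\zeta_-}\in[-2R,2R].$$
The condition on $T$ gives $7N(2\delta R)^4\le10^{-4}$. In particular, these actions lie in $B_1$.

Let $f^+$ and $f^-$ be the densities of $(Y_1,\dots,Y_N)$ in the two models. After every history, the next reward has the same mean in both. Lemma 1 with $a=2\delta R$, the chain rule and Pinsker's inequality give $\mathrm{TV}(f^+,f^-)\le0.01$. Hence $f^+\le2f^-$ with $f^+$-probability at least $0.98$.

*Step 2: the algorithm's likelihood ratio.* Let $g^\pm$ be the densities of the rewards in the models $(\theta\sim Q,\zeta=\zeta_\pm)$. Then $g^-\ge f^-/2$. Define
$$Z_i=\frac\delta n\sum_{t\le N:\,i_t=i}(Y_t-\delta\zeta_+w_t).$$
When $\zeta=\zeta_+$, we have $Z-\theta\sim N(0,I_d/n)$, so $\|Z-\theta\|\le h/2$ with probability at least $1-1/T$. The event $E=\{Z\in S^{h/2}\}$ thus has $f^+$-probability at least $0.99$ and $g^+$-probability at most $2\alpha$. It follows that $E\cap\{g^+>20\alpha f^+\}$ has $f^+$-probability at most $0.1$. Altogether, with $f^+$-probability at least $0.87$,
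$$g^+/g^-\le80\alpha.\tag{6}$$

In (a), condition on $\zeta=1$. In (b), put $\Lambda^2=2+4R^2dn$ and condition on $\zeta\in[1/(20\Lambda),1/(10\Lambda)]$. Relative to $\zeta=0$, this changes the law of the first $N$ rewards by divergence at most $2R^2dn\zeta^2\le1/200$, and hence by total variation at most $0.05$. In both cases (6) holds with probability at least $0.82$.

*Step 3: the trap.* Let $C_1=80e^{11}$. Put $q=C_1\alpha$ in (a) and $q=C_1\alpha\Lambda$ in (b). Suppose first that $q\le1/32$. After round $N$, offer $\{0,\Delta e_{d+1}\}$ with $\Delta=(8qT)^{-1/2}\le1$. Call a play of the nonzero action a pull, and let $Y_1',Y_2',\dots$ be the rewards of the pulls.

By Kolmogorov's inequality, with probability at least $15/16$ we have $|\Delta\sum_{i\le j}Y_i'|\le5$ for all $j\le\Delta^{-2}$. On this event and (6), the likelihood ratio of $\zeta_+$ to $\zeta_-$ after $j\le\Delta^{-2}$ pulls is at most $C_1\alpha$.

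We claim that the posterior probability of $\zeta>0$ is then at most $q$. This is immediate in (a). In (b), the posterior density $\varphi$ of $\zeta$ is Gaussian, with precision at most the last diagonal entry of $V_t$, which is at most $\Lambda^2$. So
$$\varphi(0)\le e^{1/2}C_1\alpha\,\varphi(-1)\le\min\{q,\ \varphi(-1)/e\}.$$
Log-concavity gives $\varphi(x)\le qe^{-x}$ for $x\ge0$, which proves the claim.

Count the pulls made while the posterior probability of $\zeta>0$ is at most $q$. This count has mean at most $qT$, so it is less than $8qT=\Delta^{-2}$ with probability at least $7/8$. On the intersection of our three events, which has probability above $1/2$, there are fewer than $8qT\le T/4$ pulls in total. The regret is then at least $\zeta\Delta T/4$.

Averaging over $\zeta$ gives $c\sqrt{T/\alpha}$ in (a) and $c\Lambda^{-5/2}\sqrt{T/\alpha}$ in (b). Since $\Lambda\le CdR\ell/h$, these are the claimed bounds.

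If $q>1/32$, the claimed bounds are $O(\sqrt T)$. Offer $\{0,e_{d+1}/(2\sqrt T)\}$ in every round. For $z\in[1/2,1]$, the histories under $\zeta=z$ and $\zeta=-z$ are within total variation $1/2$. Every policy therefore has regret at least $c\sqrt T$. ∎

**Proof of Proposition 1.** Let $r_t$ be the regret in round $t$, let $A_t^\star$ be the optimal action, and put $\mathcal R=\sum_tr_t$. We have
$$0\le r_t\le\langle A_t^\star,\Theta^\star-\widetilde\Theta_t\rangle+\langle A_t,\widetilde\Theta_t-\Theta^\star\rangle.$$
Under $Q$, the two terms have the same law, and $\|\widetilde\Theta_t-\Theta^\star\|_{V_t}^2\sim2\chi^2_D$. By (5),
$$\mathbb E_Q\mathcal R^2\le T\sum_t\mathbb E_Qr_t^2\le8TD\ell\;\mathbb E_Q\max_t\|\widetilde\Theta_t-\Theta^\star\|^2_{V_t}\le CTD^2\ell^2.$$
Now $\mathbb E_P[\mathcal R\mathbf 1\{L\le M\}]\le(M\,\mathbb E_Q\mathcal R^2)^{1/2}$. On $\{L>M\}$, use $\mathcal R\le2T\|\Theta^\star\|$ and Cauchy–Schwarz. ∎

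**Proof of Corollary 1.** Let $\gamma<\gamma'<\kappa$. By the Donsker–Varadhan formula, some bounded Lipschitz $f$ has $\mathbb E_{N(0,1)}e^f=1$ and $\mathbb E_pf>\gamma'$. Let $S=\{\theta\in B_d:\sum_if(\theta_i)\ge\gamma'd\}$. Then $P(S)\to1$. On $S^1$ the sum is at least $\gamma'd-O(\sqrt d)$, so $Q(S^1)\le1/T$ for large $d$ by Markov's inequality. Apply Theorem 1(b) with $R=d$ and $h=1$.

If $\kappa<\gamma'<\gamma$, Chernoff's bound gives $P(L>e^{\gamma'd})\le e^{-\Omega(d)}$. Apply Proposition 1 with $M=e^{\gamma'd}$. ∎

## Appendix B. Proof of Theorem 2

Fix an environment. Let $J_t(\vartheta)=\max_{a\in\mathcal A_t}\langle a,\vartheta\rangle$, and define
$$F_t(x)=\big(J_t(\widehat\Theta_t+\Sigma_t^{1/2}x)-J_t(\widehat\Theta_t)\big)_+,\qquad W_t(\lambda)=\mathbb E_\eta F_t(\lambda\eta),$$
where $\eta\sim N(0,I_D)$. The function $F_t$ is nonnegative, convex and $1$-Lipschitz, and $F_t(0)=0$. Hence $W_t(\lambda)/\lambda$ is nondecreasing. Put
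$$s_t^2=\mathbb E\big[\|A_t\|^2_{\Sigma_t}\mid\mathcal F_t\big]+1/T.$$

*Step 1: every inflation level is used often enough.* We show that for all $\lambda>0$,
$$W_t(\lambda)\le\sqrt D\,s_t\,(\lambda+\lambda^2/\iota).\tag{7}$$
Let $a$ be the action chosen under the perturbation $\lambda\eta$. Then $F_t(\lambda\eta)\le\lambda\|a\|_{\Sigma_t}\|\eta\|$, so $(W_t(\lambda)/\lambda)^2\le D\,\mathbb E_\eta\|a\|_{\Sigma_t}^2$. Apply this at level $\iota_t$, average over $\iota_t$, and use monotonicity. This gives
$$\mathbb P(\iota_t\ge\lambda)\,(W_t(\lambda)/\lambda)^2\le Ds_t^2.$$
For $\lambda\le\iota\sqrt T$, the probability equals $\min\{1,\iota^2/\lambda^2\}$, and (7) follows. For larger $\lambda$, use $W_t(\lambda)\le\lambda\sqrt D$ and $s_t\lambda/\iota\ge1$.

*Step 2: only the distance to a typical set matters.* By Markov's inequality, the set
$$\mathcal C_t=\{y:F_t(2y)\le4W_t(2),\ \|y\|\le2\sqrt D\}$$
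has standard Gaussian measure at least $1/2$. Let $x$ be at distance $\beta$ from $\mathcal C_t$, and write $x=y+v$ with $y\in\mathcal C_t$ and $\|v\|=\beta$. Jensen's inequality in the directions orthogonal to $v$ gives, for $g\sim N(0,1)$,
$$W_t(2\beta)\ge\mathbb EF_t(2gv)\ge\mathbb P(g\ge1)F_t(2v)\ge F_t(2v)/8.$$
By convexity, $F_t(x)\le2W_t(2)+4W_t(2\beta)$. Also $\|x\|\le2\sqrt D+\beta$. Using (7) and $\iota\ge1$,
$$F_t(x)+s_t\|x\|\le C\sqrt D\,s_t\,(\iota+\beta^2/\iota).\tag{8}$$

*Step 3: regret at a fixed parameter.* Let $\mathbb E_\theta$ denote expectation with $\theta$ fixed and $\zeta$ random, and let $\mathrm{Reg}(\theta)$ be the corresponding regret. Fix $\theta'$ with $\|\theta-\theta'\|\le T^{-1/2}$. Put
$$\vartheta=(\theta',\zeta),\qquad x_t=\Sigma_t^{-1/2}(\vartheta-\widehat\Theta_t),\qquad\beta_t=\operatorname{dist}(x_t,\mathcal C_t),\qquad G_{\theta'}=\max_t\beta_t^2.$$
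Evaluating the actions at $\vartheta$ instead of $\Theta^\star$ changes the total regret by at most $2\sqrt T$. Next,
$$J_t(\vartheta)-\langle A_t,\vartheta\rangle\le F_t(x_t)+\big(J_t(\widehat\Theta_t)-J_t(\widetilde\Theta_t)\big)+\|A_t\|_{\Sigma_t}\big(\iota_t\|\eta_t\|+\|x_t\|\big).$$
Condition on $(\mathcal F_t,\zeta)$. The middle term has nonpositive mean by Jensen's inequality, and $\mathbb E\iota_t^2=\iota^2\ell$. By (8), the conditional mean of the right side is at most $C\sqrt D\,s_tw_t$, where $w_t=\iota\sqrt\ell+\beta_t^2/\iota$.

Since $w_t$ is determined by $(\mathcal F_t,\zeta)$, inequality (5) gives
$$\mathbb E_\theta\sum_tw_ts_t^2=\mathbb E_\theta\sum_tw_t\big(\|A_t\|^2_{\Sigma_t}+1/T\big)\le3D\ell\;\mathbb E_\theta\max_tw_t.$$
By Cauchy–Schwarz, $\mathbb E_\theta\sum_tw_ts_t\le\sqrt{3D\ell T}\;\mathbb E_\theta\max_tw_t$. Therefore
$$\mathrm{Reg}(\theta)\le CD\sqrt{T\ell}\,\big(\iota\sqrt\ell+\mathbb E_\theta G_{\theta'}/\iota\big).\tag{9}$$

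*Step 4: change of measure.* Suppose that $\theta'\sim Q$ and that the data are generated by $\theta'$. Then $x_t$ is standard Gaussian given $\mathcal F_t$. Gaussian isoperimetry gives $\mathbb P(\beta_t>r)\le e^{-r^2/2}$, and so $\mathbb Ee^{\beta_t^2/4}\le2$. Thus
$$\psi(\theta')=\log\frac{\mathbb E_{\theta'}e^{G_{\theta'}/4}}{2T}\qquad\text{satisfies}\qquad\int e^{\psi}\,dQ\le1.$$
The laws of $(\zeta,\text{history})$ under $\theta$ and $\theta'$ have divergence at most $T\|\theta-\theta'\|^2/2\le1/2$. The Donsker–Varadhan inequality gives $\mathbb E_\theta G_{\theta'}/4\le\psi(\theta')+\log(2T)+1/2$. With $H=CD\sqrt{T\ell}$, inequality (9) becomes
$$\mathrm{Reg}(\theta)\le H\big(\iota\ell+\psi(\theta')_+/\iota\big)\qquad\text{whenever }\|\theta-\theta'\|\le T^{-1/2}.\tag{10}$$
Taking $\theta'=\theta$ and using $\int\psi_+\,dP\le\mathrm{KL}(P\|Q)+\log2$ proves the first claim.

For the second, let $f=(\mathrm{Reg}-H\iota\ell)_+$ and $u>0$. Suppose that $f\ge u$ on a compact set $S\subseteq B_U$. Then (10) gives $\psi\ge\iota u/H$ on $S^{1/\sqrt T}$, so this neighborhood has $Q$-measure at most $e^{-\iota u/H}$. Hence
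$$P(f\ge u)\le H\,\mathsf K_{1/\sqrt T}(P)/(\iota u).$$
Since $f\le2T(U+\sqrt D)\le4T^2$ on $B_U$, integration gives $\int f\,dP\le1+C\ell H\,\mathsf K_{1/\sqrt T}(P)/\iota$. ∎

## Appendix C. Proofs of Section 5

By (2), $T$ exceeds any given absolute constant once $C_0$ is large, and $e^{-d/8}\le T^{-3}$. Fix a compact $S\subseteq B_U$ with $P(S)>0$. Put
$$P'=P(\cdot\mid S),\qquad h=1/U,\qquad k=\log(1/Q(S^h)).$$
The set $S^h\subseteq B_{U+1}$ contains a cube of side $h/\sqrt d$, so
$$k\le CU^2.\tag{11}$$

Let $\theta\sim P'$, let $W$ be an independent Brownian motion in $\mathbb R^d$, and put $Z_s=s\theta+W_s$. For integer $s$, this is distributed as the vector of reward sums after measuring each coordinate $s$ times. The LinTS estimate is then $Z_s/(1+s)$. Define
$$M_s=(1+s)\,\mathbb E[\theta\mid Z_s]-Z_s.$$

**Lemma 2 (Divergence forces bias).** *If $k\ge10$, some integer $1\le s\le CU^4$ satisfies $\mathbb E\|M_s\|/\sqrt{1+s}\ge c\sqrt k\,\ell^{-3/2}$.*

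*Proof.* Let $s_j=2^j-1$. Let $n=s_{j_0}$ be the first of these numbers that is at least $4(\sqrt d+\sqrt{2k})^2/h^2$. By (11), $n\le CU^4$ and $j_0\le\ell$. Let $L$ be the likelihood ratio of $Z_n$ under $P'$ relative to $Q$. The event $\{Z_n/n\in S^{h/2}\}$ has probability at least $1-e^{-k}$ under $P'$ and at most $2e^{-k}$ under $Q$. Therefore, under $P'$,
$$\mathbb P(\log L\le k-3)\le e^{-10}+2e^{-3}<0.11.\tag{12}$$

The posterior means under $P'$ and $Q$ differ by $M_s/(1+s)$. Apply Itô's formula to the logarithm of $\int e^{\langle\theta,Z_s\rangle-s\|\theta\|^2/2}$, integrated against each prior. This gives
$$\log L=N+\tfrac12\langle N\rangle,\qquad N=\int_0^n\frac{\langle M_s,d\overline W_s\rangle}{1+s},$$
where $\overline W_s=Z_s-\int_0^s\mathbb E[\theta\mid Z_u]\,du$ is the innovation Brownian motion. Since $\mathbb Ee^{N-\langle N\rangle/2}\le1$,
$$\mathbb P(\log L>2+\langle N\rangle)\le e^{-2}.\tag{13}$$

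The process $M$ is a martingale, because $M_s=\mathbb E[(1+n)\theta-Z_n\mid Z_u,\,u\le s]$. Let $m=\max_{1\le j\le j_0}\mathbb E\|M_{s_j}\|/\sqrt{1+s_j}$. Apply Doob's inequality on each interval $[s_{j-1},s_j]$. With probability at least $3/4$, we get $\|M_s\|\le6j_0m\sqrt{1+s}$ for all $s\le n$, and then $\langle N\rangle\le36j_0^3m^2$. Combining this with (12) and (13) yields $k-5\le36\ell^3m^2$. ∎

The next lemma is proved in Appendix D. We write $\Pi_H$ for the orthogonal projection onto $H$.

**Lemma 3.** *Let $V\succ0$, and let $H$ be a subspace with $\dim H\ge d/3$ and $\operatorname{tr}(\Pi_HV\Pi_H)\le\nu d$. If $X\sim N(\mu,\iota^2V^{-1})$, then $\|\Pi_HX\|\ge\frac{\iota}{20}\sqrt{d/\nu}$ with probability at least $1-e^{-d/8}$.*

### Proof of Theorem 3

*Step 1: a biased direction.* We choose an integer $1\le s\le CU^4$, a partition of the $d$ coordinates into halves $I$ and $J$, and a unit vector $v\in\mathbb R^I$ that is a function of $Z_s$. Write
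$$\sigma=\sqrt{1+s},\qquad\bar\theta=Z_s/\sigma^2,\qquad X=\sigma\langle v,\theta-\bar\theta\rangle.$$
We claim that the choice can be made so that, under $P'$,
$$b:=\mathbb E|X|\ge\max\{1/2,\ c\sqrt{1+k}\,\ell^{-3/2}\}.\tag{14}$$
The choice $s=1$, $v=e_1$ gives $b\ge1/\sqrt\pi$, since $X$ given $\theta$ is then Gaussian with variance $1/2$.

If $k\ge10$, a second choice is available. Take $s$ from Lemma 2, and note that $\mathbb E[\sigma(\theta-\bar\theta)\mid Z_s]=M_s/\sigma$. Let $I$ be a half on which the restriction of $M_s$ has at least half of the expected norm, and let $v$ be the direction of that restriction. The better of the two choices satisfies (14). In either case $\mathbb EX^2\le2U^2$.

*Step 2: the environments.* Fix an integer $m\in[\sqrt T,T]$ and a number $y\ge0$. Put
$$\delta=\sqrt{d/m},\qquad\rho=\frac{\delta}{100}\sqrt{d/\ell},\qquad x=\frac{b}{8000\sqrt\ell}.$$
First force $s$ plays of each of $e_1,\dots,e_d$. Then force $e_{d+1}$ until round $\lfloor T/2\rfloor$, which gives at least $T/4$ plays. In each later round, offer:

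- the *safe action* $y\,e_{d+1}$;
- the *decoys*, which are all $a\in\mathbb R^J$ with $\|a\|=\delta\sigma$ and $\langle a,\widehat\Theta_t\rangle=0$;
- the two *prizes* $\pm\rho\sigma\big(v-\langle v,\bar\theta\rangle\,e_{d+1}/\widehat\zeta_t\big)$.

Here $\widehat\zeta_t$ and $\widetilde\zeta_t$ denote the last coordinates of $\widehat\Theta_t$ and $\widetilde\Theta_t$. We also use a version without prizes.

The environment stops, and offers $\{0\}$ from then on, once a prize or more than $m$ decoys have been played. It also stops if the set above is undefined or not contained in $B_1$. Rounds after the forced plays and before the stop are *active*. In an active round, $V_t$ is block diagonal with blocks $I$, $J$ and $\{d+1\}$, and the $I$-block has not changed since the forced plays.

*Step 3: a good event.* Let $\tau=6\sqrt{\ell/T}$. Let $\mathcal G_t$ be the event that $\zeta\in[1,2]$ and that the following hold in each active round $j\le t$.

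- (E1) $|\widehat\zeta_j-\zeta|\le\tau$ and $|\widetilde\zeta_j-\widehat\zeta_j|\le\iota_j\tau$.
- (E2) The largest sampled value of a decoy lies in $[\iota_j\delta\sqrt d/30,\ 2\iota_j\delta\sqrt d]$.
- (E3) If there are prizes, $\|\bar\theta\|\le3U$ and $\sigma|\langle v,\widetilde\Theta_j-\widehat\Theta_j\rangle|\le\iota_j\sqrt{6\ell}$.

Given $\zeta\in[1,2]$, the event $\mathcal G_T$ fails with probability at most $C/T^2$. The lower bound in (E2) is Lemma 3, because the trace of $V_j$ on $\mathbb R^J$ is at most $\sigma^2d+m\delta^2\sigma^2=2\sigma^2d$. The other inequalities are Gaussian tail bounds, with a union bound over the number of safe plays for $\widehat\zeta_j$. Only (E3) uses that $\theta\in B_U$.

We always take $y\le10x\delta\sqrt d$. On the good event, all actions then have norm at most $CU^4T^{-1/4}\le1$. Also $x\tau\le1/4$ and $6U\sigma\tau\le1/8$.

We will use the following symmetry. Given everything else drawn so far, the $J$-block of $\widetilde\Theta_t-\widehat\Theta_t$ is symmetric. Reversing its sign preserves $\mathcal G_t$ and the type of the chosen action, and it negates the best decoy. Hence a decoy played on $\mathcal G_t$ has nonpositive true value with conditional probability at least $1/2$.

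*Step 4: the prizes are missed.* Work under $P'$, with prizes. In an active round on $\mathcal G_t$, the sampled value of a prize is at most
$$\rho\iota_t\big(\sqrt{6\ell}+6U\sigma\tau\big)\le3\rho\iota_t\sqrt\ell<\iota_t\delta\sqrt d/30.$$
By (E2), no prize is played. The better prize has true value at least $\rho(|X|-6U\sigma\tau)\ge\rho(|X|-b/4)$. The safe action has true value at most $2y\le\rho b/4$. By the symmetry, the round has conditional expected regret at least
$$\tfrac12\rho\,(|X|-b/2)_+.\tag{15}$$

For (a), take $m=T$ and $y=0$. On the good event, all rounds after $\lfloor T/2\rfloor$ are active. The variables $X$ and $\zeta$ are independent, and $\mathbb E(|X|-b/2)_+\ge b/2$. By Cauchy–Schwarz, the failure event contributes at most $CU/T$ to this expectation. Summing (15), the regret under $P'$ is at least
$$cT\rho b\ge c\,b\,d\sqrt{T/\ell}.\tag{16}$$
Now (4) and (14) prove (a).

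*Step 5: the trade-off.* Fix a schedule. Let $N$ be the number of rounds $t>\lfloor T/2\rfloor$ with $\iota_t>x$. Let $m_0$ be an integer median of $N$, and put $m=\max\{m_0,\lceil\sqrt T\rceil\}$.

First use the environment with prizes and $y=10x\delta\sqrt d$. On the good event, if $\iota_t\le x$, the safe action has sampled value at least $y(1/2-x\tau)>2x\delta\sqrt d$. So no decoy is played in such a round. On $\{N\le m\}$, the environment therefore never stops. This event has probability at least $1/2$ and is independent of $(X,\zeta)$. Summing (15) conditionally on the schedule, and using (4),
$$\operatorname{Regret}^\star(P)\ge c\,P(S)\,T\rho b\ge c\,P(S)\,\frac{b\,d\,T}{\sqrt{m\ell}}.\tag{17}$$

Next we show that
$$\operatorname{Regret}^\star(P_0)\ge c\,x\,d\sqrt m.\tag{18}$$
If $m>m_0$, then $x\sqrt m\le\sqrt{T/\ell}$, and (18) follows from (16) applied to $P_0(\cdot\mid B_U)$.

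If $m=m_0$, use the environment without prizes and with $y=x\delta\sqrt d/200$. On the good event, if $\iota_t>x$ in an active round, the safe action has sampled value at most $y(3+\iota_t\tau)\le\iota_t\delta\sqrt d/50$. So a decoy is played. Hence at least $m$ decoys are played on $\mathcal G_T\cap\{N\ge m\}$, an event of constant probability. The safe action has true value at least $y$, so by the symmetry each decoy play has conditional expected regret at least $y/2$. The regret is at least $cym$, which is (18).

Multiplying (17) and (18) gives $c\,P(S)\,b^2d^2T/\ell$. Apply (14) and take the supremum over $S$. ∎

### Proof of Theorem 5

Write $\Theta^\star=(\theta,\xi,\omega)$, with blocks of dimension $d$.

Rusmevichientong and Tsitsiklis (2010, Theorem 2.1) prove the following. On the unit sphere of $\mathbb R^d$, with prior $N(0,I_d/d)$ and standard normal noise, every policy has regret at least $0.006\,d\sqrt T$ for $T\ge d^2$. Applied to the sphere of radius $d^{-1/2}$ in the $\omega$-block, this proves the theorem when $k\le C_2\ell^4$, for any fixed $C_2$. We assume from now on that $k>C_2\ell^4$ with $C_2$ large, and we work under $P'$.

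*Step 1: a Lipschitz direction of bias.* Take $s$ from Lemma 2. Put $\beta=(1+2s)^{-1/2}$ and $\alpha=\sqrt{1-\beta^2}$, and change to the orthonormal coordinates
$$z=\alpha\theta+\beta\xi,\qquad w=\beta\theta-\alpha\xi.$$
LinTS is invariant under this rotation. For the analysis, let $z'=z+\beta g_0$ with an independent $g_0\sim N(0,I_d)$. Since $\alpha^2=2s\beta^2$, the pair $(\theta,sz'/\alpha)$ has the law of $(\theta,Z_s)$, and we identify the two. From $\mathbb E[\xi\mid z',\theta]=(z'-\alpha\theta)/(2\beta)$ we get $\mathbb E[w\mid z']=\beta M_s$.

Let $v(z')$ be the direction of this vector, and define $u(z)=\mathbb E_{g_0}v(z+\beta g_0)$. Then $\|u\|\le1$, and $u$ is $1/\beta$-Lipschitz by Pinsker's inequality. Moreover, $X=\langle u(z),w\rangle$ satisfies
$$b:=\mathbb EX=\beta\,\mathbb E\|M_s\|\ge c\sqrt k\,\ell^{-3/2}\ge500\sqrt\ell.$$

*Step 2: the action set.* Let $\delta=\sqrt{d/T}$ and $\rho=\frac{\delta}{200}\sqrt{d/\ell}$. In the coordinates $(z,w,\omega)$, the action set consists of
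$$\text{decoys }\ (r/2,\ 0,\ \delta q)\qquad\text{and prizes }\ (r/2,\ \rho\,u(\lambda r),\ 0).$$
Here $r$ and $q$ range over unit vectors of $\mathbb R^d$, and $\lambda$ ranges over $[0,3U]$. This is a compact subset of $B_1$.

Let $r_j$ be the report $r$ played in round $j$, and put
$$G_t=\tfrac12\sum_{j<t}\big(\|z\|-\langle r_j,z\rangle\big).$$
Until a prize is played, $G_t$ is at most the regret accumulated before round $t$. Call round $t$ *active* if no prize has been played earlier and $G_t\le T^{3/4}$.

*Step 3: a good event.* Write $\widetilde\Theta_t=(\widetilde z,\widetilde w,\widetilde\omega)$ and $r_0=\widetilde z/\|\widetilde z\|$. In an active round the $w$-block is unexplored. So $\widetilde w=\iota_tg$, where $g\sim N(0,I_d)$ is independent of $\widetilde z$.

Outside an event of probability $C/T^2$, we have $\beta\le\|z\|\le3U$ and $\|w\|\le3U$, and in every active round
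$$\|\widetilde\omega\|\ge\frac{\iota_t\sqrt d}{30},\qquad\|\widetilde z\|\ge\iota_t\sqrt\beta\,T^{-3/8},\qquad\|g\|\le2\sqrt d,\qquad\sup_{\lambda}\langle u(\lambda r_0),g\rangle\le4\sqrt\ell.\tag{19}$$
We justify the bounds that are not plain Gaussian tail estimates.

- The lower bound on $\|z\|$ is Lemma 3, applied conditionally on $\theta$.
- The trace of $V_t$ on the $\omega$-block is at most $2d$. Lemma 3 gives the first bound in (19).
- Let $H$ be the orthogonal complement of $z$ within the $z$-block. Then $\|\Pi_Hr_j\|^2\le2(1-\langle r_j,z\rangle/\|z\|)$. So the trace of $V_t$ on $H$ is at most $d+G_t/\|z\|\le2T^{3/4}/\beta$. Lemma 3, applied conditionally on $\Theta^\star$, the past and $\iota_t$, gives the second bound.
- For the last bound, take a union bound at level $\sqrt{8\ell}$ over $T$ equally spaced values of $\lambda$. The Lipschitz property makes the discretization error at most $1$.

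*Step 4: the prizes are missed.* Under (19), the best decoy has sampled value at least $\|\widetilde z\|/2+\iota_t\delta\sqrt d/30$. The sampled value of a prize with report $r$, minus $\|\widetilde z\|/2$, is at most
$$-\frac{\|\widetilde z\|}{4}\|r-r_0\|^2+\rho\iota_t\Big(4\sqrt\ell+\frac{6U\sqrt d}{\beta}\|r-r_0\|\Big)\le\rho\iota_t\Big(4\sqrt\ell+36\,U^2d\,\rho\,\beta^{-5/2}T^{3/8}\Big).$$
We have $\rho\le U/\sqrt T$ and $1/\beta\le CU^2$, so the last term in parentheses is at most $CU^9T^{-1/8}\le1$. The right side is thus at most $5\rho\iota_t\sqrt\ell=\iota_t\delta\sqrt d/40$. Hence a decoy is played in every active round, whatever $\iota_t$ is.

On the good event there are now two cases. If some round is not active, the regret exceeds $T^{3/4}\ge T\rho X$. Otherwise all plays are decoys. Comparing them with the prize that has $r=z/\|z\|$ and $\lambda=\|z\|$ shows that the regret is at least $T(\rho X-\delta\|\omega\|)$. This last bound therefore holds in both cases.

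The failure event contributes at most $1$ to $\mathbb EX$, by Cauchy–Schwarz. So the regret under $P'$ is at least
$$T\rho\,(b-1-200\sqrt\ell)\ge T\rho b/2\ge c\,\ell^{-2}\sqrt k\;d\sqrt T.$$
Apply (4). ∎

## Appendix D. Auxiliary Proofs

**Proof of Lemma 1.** Let $f,f'$ be the two densities and let $\phi$ be the standard normal density. By Jensen's inequality,
$$f'(y)=\phi(y)\,\mathbb Ee^{yX'-X'^2/2}\ge e^{-1/2}\phi(y).$$
For independent copies $X_1,X_2$ of $X$, we have $\int(f-\phi)^2/\phi=\mathbb Ee^{X_1X_2}-1\le a^4$. Here we used $e^t\le1+t+t^2$ for $|t|\le1$. The same bound holds for $f'$. The divergence is at most $\int(f-f')^2/f'\le4e^{1/2}a^4$. ∎

**Proof of Lemma 3.** At most $d/12$ eigenvalues of the compression of $V$ to $H$ exceed $12\nu$. So there is a subspace $H'\subseteq H$ of dimension $j\ge d/4$ on which the compression of $V$ is at most $12\nu I$. The compression of $V^{-1}$ to $H'$ is then at least $I/(12\nu)$.

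Hence $\Pi_{H'}X$ has density at most $(12\nu/(2\pi\iota^2))^{j/2}$. A ball of radius $r$ in $H'$ has volume at most $(2\pi er^2/j)^{j/2}$. For $r=\frac\iota{20}\sqrt{d/\nu}$, the product is at most $(48e/400)^{j/2}\le e^{-d/8}$. ∎

**Proof of Proposition 2.** Let $h=1/U$ and, in (a) and (b), let $L=dP/dQ$.

(a) Let $u\ge3$, and suppose that $S=\{\theta\in B_U:\log L\ge u\}$ is nonempty. The contraction $x\mapsto Ux/(U+h)$ maps $S^h$ into $\{\theta\in B_U:\log L\ge u-2\}$. It does not decrease the Gaussian density, and it shrinks volumes by a factor of at most $(1+h/U)^d\le e$. Thus $Q(S^h)\le e^{3-u}$. This gives $P(S)\le\mathsf K_h(P)/(u-2)$, and also $u\le CU^2$ by (11). Integrate over $u$ and use $\mathsf K_h(P)\ge1$.

(b) The formula for the divergence between Gaussians shows that $1+\mathrm{KL}(P\|Q)$ is of order $F$. Under $P$, the variance of $\log L$ is $\mu^\top\Gamma\mu+\frac12\|\Gamma-I\|_F^2\le4F$. Also $P(B_U)\ge3/4$. If $F$ is below a large constant, take $S=B_U$.

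Otherwise take $S=\{\theta\in B_U:\log L\ge\mathrm{KL}(P\|Q)/2\}$. Chebyshev's inequality gives $P(S)\ge1/2$. The gradient of $\log L$ is $O(U)$ on $B_{U+1}$, so $\log L\ge\mathrm{KL}(P\|Q)/2-C$ on $S^h$. Markov's inequality gives $Q(S^h)\le e^{-cF}$.

(c) For $r\le1$, the ball of radius $r$ about $\theta$ contains a cube of side $r/\sqrt d$ and lies in a cube of side $2r$. Its $Q$-measure is therefore between
$$\big(r/\sqrt{2\pi d}\big)^d\,e^{-(\|\theta\|+1)^2/2}\qquad\text{and}\qquad r^d\,e^{-(\|\theta\|-1)_+^2/2}.$$
Take $r=1/U$ and $r=1/\sqrt T$. ∎

## References

- Abbasi-Yadkori Y, Pál D, Szepesvári C (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abeille M, Janz D, Pike-Burke C (2025). When and why randomised exploration works (in linear bandits). *ALT*.
- Abeille M, Lazaric A (2017). Linear Thompson sampling revisited. *AISTATS*.
- Agrawal S, Goyal N (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.
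- Bárány I, Füredi Z (1987). Computing the volume is difficult. *Discrete Comput. Geom.*
- Bastani H, Simchi-Levi D, Zhu R (2022). Meta dynamic pricing: Transfer learning across experiments. *Management Science*.
- Föllmer H (1985). An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*.
- Gopalan A (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- Hamidi N, Bayati M (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
- Jaiswal P, Pati D, Bhattacharya A, Mallick BK (2026). Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999.
- Kim B, Tewari A (2019). On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*.
- Kveton B, et al. (2021). Meta-Thompson sampling. *ICML*.
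- Lattimore T (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Lattimore T (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Liu CY, Li L (2016). On the prior sensitivity of Thompson sampling. *ALT*.
- Luo Y, Bayati M (2025). Geometry-aware approaches for balancing performance and theoretical guarantees in linear bandits. *ICLR*.
- Peleg A, Pearl N, Meir R (2022). Metalearning linear bandits by prior update. *AISTATS*.
- Rusmevichientong P, Tsitsiklis JN (2010). Linearly parameterized bandits. *Math. Oper. Res.*
- Russo D, Van Roy B (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*
- Simchowitz M, et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*.
- Thompson WR (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*.
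- Verdú S (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*.
- Zhang T (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*
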